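# Age of Positioning with Noisy Measurements: Sharp High-Rate Limits for Random Waypoint Motion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Age of Positioning (AoP) measures the accuracy lost when location updates are stale. Existing formulas describe a server that relies on its latest position measurement, or *fix*. This paper analyzes the best possible server, which fuses all the noisy fixes it has received. We assume Random Waypoint (RWP) motion with exponential hop times and independent Gaussian measurement errors, and we let the fix rate $r$ grow with the other parameters held constant. For light-tailed renewal schedules that are independent of the motion, we find the minimum mean squared error with its exact leading constant, uniformly in the age. The error at age zero has order $(\log r)/r$, and noise acts as an additional age of order $((\log r)/r)^{1/3}$. For planar constant-speed motion we prove three further results. Every linear tracker has error at least of order $r^{-3/4}$. When fixes are generated at the service rate, the optimal polling probability tends to one in four standard queues, and preemption in the M/M/1 queue asymptotically at least doubles the error. When fixes are available on demand without delay, adaptive polling attains the optimal order $1/r$, which no motion-independent schedule attains.

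## I. Introduction

Age of Information (AoI) is the time since the newest delivered update was generated [1]. Its study has produced two familiar design rules. A first come first served (FCFS) queue should run well below capacity, for example at utilization $0.517$ in the D/M/1 case [1], [2]. With exponential service, a new update should preempt an old one [3]. In positioning, the effect of age has been examined for deterministic and rectilinear trajectories [4], [5]. Hussain, Emenonye, Buehrer and Dhillon [6] introduced AoP for an RWP agent and computed it for four FCFS queues. They observed an optimal polling probability and suggested preemption as a next step.

The server in [6] holds or extrapolates its latest fix, so its error is the error of one fix plus an aging term. When fixes are noisy, older ones remain useful because they can be averaged. Jog et al. [7] note that this may undermine the preference for fresh packets. It leaves a basic question open: how accurately can *any* server locate a randomly moving agent from noisy and aged fixes?

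This is a nonlinear filtering problem. The maneuvering-target literature offers approximate filters [8] and approximate performance measures [9]. Small-noise errors of the form $N\log(1/N)$ are known for finite-state Markov chains observed directly [10], [11]. Makhnin [12] gives bounds for a frequently observed compound Poisson process. A cube-root law is known for the delay in detecting a single change of slope [13]. To our knowledge, the sharp error has not been found for a position whose unobserved velocity jumps repeatedly, nor has its dependence on age.

*Contributions*: We answer the question when there are many fixes per hop, a regime complementary to [6], where fixes are taken only at waypoints. Consider a planar agent with speed $v$ and Poisson waypoints of rate $\lambda$. Fixes have Gaussian noise of variance $\sigma^2$ per coordinate and follow a light-tailed renewal schedule of rate $r$, independent of the motion. As $r\to\infty$, the minimum error at an age $a=o(1/\lambda)$ is

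$$
(1+o(1))\,\lambda v^2\Big[\tau^3+c_1\tau^2a+c_2\tau a^2+\tfrac23a^3\Big],\qquad \tau^3\sim\frac{2\sigma^2\log r}{v^2r}, \tag{1}
$$

where $c_1\approx1.132$ and $c_2\approx1.461$. Theorems 1 and 2 give the law for all ages, all dimensions and a broad class of velocity distributions. For the planar agent, Theorems 3 and 4 show that both AoI design rules fail in this regime. Theorem 5 shows that, without transport delay, adaptive polling gains an unbounded factor over every motion-independent schedule.

The proofs build on the relation between filtering error and mutual information [14], [15], and on the idea of information dimension [16]. They also use Lepski's window selection [17], likelihood ratio tests for maneuvers [18], and a change of measure from quickest detection [19].

## II. System Model and Preliminaries

### A. Random Waypoint Mobility Model

Let $T_0=0$, and let the waypoint times $T_1<T_2<\cdots$ form a Poisson process of rate $\lambda$. On $[T_k,T_{k+1})$ the velocity is $V(t)=V_k$. The position is $X(t)=\int_0^tV(s)\,ds\in\mathbb R^d$.

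The $V_k$ are i.i.d. and independent of the waypoint times. Their law $\nu$ has compact support, mean zero and $\mathbb E|V_k|^2=v^2$. We assume that $\nu$ has dimension $m>0$, in the sense that

$$
c\,\epsilon^m\le\nu\big(\{y:|y-x|\le\epsilon\}\big)\le C\epsilon^m\qquad(x\in\operatorname{supp}\nu,\ 0<\epsilon\le v). \tag{2}
$$

The *planar model*, used in [6], has $d=2$, constant speed and uniform headings, so $m=1$. Uniform headings in three dimensions give $m=2$, as does a velocity uniform on a disk. Define

$$
W=|V_1-V_0|/v,\qquad c_1=\mathbb E W^{2/3},\qquad c_2=\mathbb E W^{4/3}.
$$

In the planar model, $c_1=\Gamma(5/3)/\Gamma(4/3)^2$ and $c_2=\Gamma(7/3)/\Gamma(5/3)^2$.

### B. Measurement Model

The fix taken at time $t_i$ is $Z_i=X(t_i)+\sigma\xi_i$. The $\xi_i$ are independent standard Gaussian vectors, independent of the motion. Fixes carry time stamps. A schedule $(t_i)$ is *blind* if it is independent of the motion and the noise. All schedules are blind except in Section III-C.

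We hold $\lambda$, $\nu$ and $\sigma>0$ constant and let the fix rate $r$ tend to infinity. With natural logarithms, put

$$
N=\frac{\sigma^2}{r},\qquad L=\log\frac{v^2}{\lambda^3N},\qquad\tau=\Big(\frac{2NL}{v^2}\Big)^{1/3}. \tag{3}
$$

A schedule is *regular at* $t\ge1/\lambda$ if

$$
\big|\#\{i:t-u\le t_i\le t\}-ru\big|\le(r/\lambda)^{3/5}\qquad(0\le u\le1/\lambda). \tag{4}
$$

A *renewal schedule of rate $r$* has i.i.d. positive gaps $g_i=t_{i+1}-t_i$ with mean $1/r$ and $\mathbb Ee^{c_0rg_i}\le C_0$, where $c_0,C_0>0$ do not depend on $r$. The first time $t_1$ is independent of the gaps and obeys the same exponential bound. Poisson and periodic schedules qualify, also after polling with a constant probability. By Bernstein's inequality and a union bound, (4) fails with probability $O(r^{-10})$ at any given $t\geq1/\lambda$, and at $t_i$ for any $i\ge2r/\lambda$.

For a given schedule, let $\mathcal F_t$ be generated by the fixes with $t_i\le t$. The least error attainable from these fixes after they have aged by $a$ is

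$$
e_t(a)=\mathbb E\big|X(t+a)-\mathbb E[X(t+a)\mid\mathcal F_t]\big|^2 .
$$

For a renewal schedule we average over the schedule as well, and define the position error bound (PEB) as

$$
\mathrm{PEB}(a)=\limsup_{n\to\infty}\frac1n\sum_{i\le n}\mathbb E\,e_{t_i}(a).
$$

### C. Queuing Model

Each fix is polled with probability $p$ and sent through a single-server queue with service rate $\mu$. Service times are independent of everything else. The server's estimate $\hat X(t)$ is the conditional mean given the fixes delivered by time $t$. Its performance is

$$
J=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E|X(t)-\hat X(t)|^2\,dt .
$$

Suppose deliveries are in order and the AoI is $A(t)$. Then the error at time $t$ is $e_{t-A(t)}(A(t))$, computed for the schedule of fixes that are eventually delivered. The time average of its excess over $e_{t-A(t)}(0)$ is the counterpart of the AoP of [6]. Since $e_{t-A(t)}(0)$ now depends on the polling rate too, we optimize the total error $J$.

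## III. Age of Positioning

### A. The fundamental limit

Let $G(a)=(1-e^{-\lambda a})/\lambda$ and

$$
\Phi(a)=\lambda v^2\Big[c_1\tau^2G(a)+c_2\tau G(a)^2+2\int_0^aG(s)^2\,ds\Big]. \tag{5}
$$

**Theorem 1.** *Under (2), as $r\to\infty$,*

$$
e_t(a)-e_t(0)=(1+o(1))\,\Phi(a),
$$

*uniformly in $a>0$, in $t\geq1/\lambda$, and over all schedules regular at $t$.*

*Proof.* See Appendix-A. ∎

**Theorem 2.** *Under (2), for a renewal schedule of rate $r\to\infty$,*

$$
\mathrm{PEB}(0)=(m+1)\lambda N\big(L+O(1)\big),
$$

*and $\mathrm{PEB}(a)=\mathrm{PEB}(0)+(1+o(1))\Phi(a)$ uniformly in $a>0$. Both statements also hold with $\liminf$ in the definition of PEB.*

*Proof.* See Appendix-B. ∎

For $m=1$ and $\lambda a\to0$, these theorems give (1). For general $m$ and $\lambda a\to0$, they can be written as

$$
\mathrm{PEB}(a)\sim\frac{\lambda v^2}{3}\,\mathbb E\Big[W^2\big(a+\tau W^{-2/3}\big)^3\Big]+\Big(m+\frac13\Big)\lambda NL. \tag{6}
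$$

Appendix-A shows that the optimal filter overlooks a turn of relative size $W$ for a time close to $\tau W^{-2/3}$. In (6), this detection time is added to the network age before cubing. Hence the noise error and the aging error of the optimal filter do not simply add. In the planar model at $a=\tau$, the error is asymptotically about $2.56$ times the sum of the fresh error and the noise-free prediction error.

The next result compares the optimal filter with linear tracking and with the dead reckoning (DR) mode of [6].

**Proposition 1.** *Consider the planar model with $r$ large.*

*(i) If the schedule is regular at $t$, every estimator of $X(t)$ that is affine in the fixes with $t_i\le t$ has mean squared error at least $cr^{-3/4}$. Its coefficients may depend on the schedule.*

*(ii) Suppose the server also knows the waypoint times, and knows each heading up to an independent error uniform on $(-\epsilon,\epsilon)$, for a constant $\epsilon\in(0,\pi]$. For a renewal schedule, the PEB with this side information satisfies $\mathrm{PEB}(0)=\lambda N(L+O(1))$.*

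*Proof.* See Appendix-B. ∎

Thus any Kalman filter with data-independent gains loses a polynomial factor. A DR sensor of fixed accuracy asymptotically halves the fresh error.

### B. AoP with queuing

As in the experiments of [6], we first let fixes be generated at the service rate. Put $J_\mu=2\lambda\sigma^2(\log\mu)/\mu$.

**Theorem 3.** *Consider the planar model with Poisson or periodic fixes generated at rate $\mu\to\infty$.*

*(i) Every scheme whose estimate at time $t$ depends only on the fixes generated by time $t$, and on independent randomness, has $J\ge(1-o(1))J_\mu$.*

*(ii) In the FCFS M/M/1, M/D/1, D/M/1 and D/D/1 queues, $J(p)\sim J_\mu/p$ for each constant $p\in(0,1)$. Moreover, $\inf_pJ(p)\sim J_\mu$, and $J(p_\mu)\sim J_\mu$ forces $p_\mu\to1$.*

*(iii) In the M/M/1 queue with no waiting room, $J(p)\sim(1+1/p)J_\mu$ for each constant $p\in(0,1]$. This holds whether an arrival to a busy server preempts the packet in service or is dropped.*

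*Proof.* See Appendix-C. ∎

Blind FCFS polling near full load is therefore optimal to first order, even against on-board filtering of the same fixes. Preemption loses a factor of at least two in (iii), because it discards fixes that could have been averaged. The next theorem determines how close to full load the queue should run.

**Theorem 4.** *In the planar model, let fixes be taken periodically at rate $\rho\mu$, with $\rho\in(0,1)$, and all be sent through an FCFS D/M/1 queue. Let $\tau_\mu$ and $P_\mu$ denote $\tau$ and $\mathrm{PEB}(0)$ for the periodic schedule of rate $\mu$. As $\mu\to\infty$,*

$$
\inf_\rho J(\rho)-P_\mu\sim\lambda v^2\sqrt{2c_1\tau_\mu^5/\mu}.
$$

*Every choice $\rho_\mu$ that comes within $O(\mu^{-3/2})$ of the infimum satisfies*

$$
1-\rho_\mu\sim\sqrt{\frac{c_1}{2\mu\tau_\mu}}\asymp\mu^{-1/3}(\log\mu)^{-1/6}. \tag{7}
$$

*Proof.* See Appendix-C. ∎

### C. Adaptive polling

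Now suppose that fixes arrive without delay, and that any finite number of them may be taken at one instant, with independent noises. The only constraint is

$$
\limsup_{T\to\infty}\ \mathbb E\#\{i:t_i\le T\}/T\le r.
$$

An *adaptive* policy decides when to take fixes using earlier fixes and independent randomness. It does not observe the waypoints.

**Theorem 5.** *In this setting, for the planar model and $r\to\infty$,*

$$
\inf_{\text{blind}}J\asymp\frac{\log r}{r},\qquad\inf_{\text{adaptive}}J\asymp\frac1r .
$$

*The first infimum is over all blind schedules, renewal or not.*

*Proof.* See Appendix-D. ∎

The adaptive policy spends extra fixes when it suspects a turn, an idea also used in data-efficient change detection [20].

## IV. Numerical Results

This section evaluates the leading-order formulas to indicate scale. The values are not simulations, and the neglected terms may be appreciable at these rates. We take $v=5$ m/s and a rate of $20$ s$^{-1}$, as in [6], and choose $\sigma=1$ m and $\lambda=0.1$ s$^{-1}$. Then $\tau=0.374$ s, and the leading term of $\mathrm{PEB}(0)$ is $0.131$ m². A single fix has error $2$ m².

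| Age $a$ (s) | Aging term $\Phi(a)$ (m²) | Aging term without noise (m²) |
|---|---|---|
| 0.05 | 0.0234 | 0.0002 |
| 0.2 | 0.145 | 0.013 |
| 1 | 3.16 | 1.55 |

At small ages, most of the cost of age comes from turns that occurred before the newest fix but are still undetected. Formula (7) gives utilizations of about $0.73$ at $\mu=20$ s$^{-1}$ and $0.88$ at $\mu=200$ s$^{-1}$, against the AoI optimum of $0.517$.

## V. Conclusions

For RWP motion with exponential hops and Gaussian fixes, we found the high-rate limit of positioning accuracy at every age under blind renewal schedules. Noise delays the detection of turns, and this delay adds to the network age. In the planar queuing models considered, fusion favors nearly full utilization and penalizes discarding packets. Without transport delay, adaptive polling removes the logarithmic factor.

We have not determined the rate of convergence in Theorem 1 or the sharp constants in Theorem 5. General hop-time distributions and position-dependent measurement geometry also remain open.

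## Appendix-A

In all appendices we choose units with $\lambda=v=1$. Then $N=e^{-L}$ and $r\tau^3=2\sigma^2L$. The constants $c,C>0$ may change from line to line and do not depend on $r$.

Fix $t\geq1$ and a schedule. Write $X=X(t)$ and $V=V(t)$, and let $s_i=t-t_i$ be the ages of the fixes with $t_i\le t$. Put

$$
\tilde X=X-\mathbb E[X\mid\mathcal F_t],\qquad\tilde V=V-\mathbb E[V\mid\mathcal F_t],
$$

$$
\alpha_t=\mathbb E|\tilde X|^2,\qquad\beta_t=\mathbb E[\tilde X\cdot\tilde V],\qquad\gamma_t=\mathbb E|\tilde V|^2 .
$$

Given the trajectory and the fixes up to $t$, the mean of $X(t+a)$ is $X+G(a)V$. The residual has mean square $2(a-G(a))-G(a)^2=2\int_0^aG^2$. By orthogonality,

$$
e_t(a)=\alpha_t+2\beta_tG(a)+\gamma_tG(a)^2+2\int_0^aG^2. \tag{8}
$$

It therefore suffices to prove $2\beta_t\sim c_1\tau^2$ and $\gamma_t\sim c_2\tau$. We argue along an arbitrary sequence of times and regular schedules with $r\to\infty$, which gives uniformity.

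Let $U$ be the time since the last waypoint, with $U=1$ if there is none in $(t-1,t]$. It has density $e^{-u}$ on $(0,1)$. Given $U=u<1$, the path before $t-u$ has its unconditioned law, and $V\sim\nu$ is independent of that path. Let $V^-$ be the preceding velocity, $\Delta=V-V^-$ and $W=|\Delta|$.

**Window estimates.** For a function $f$ of bounded variation on $[0,1]$, integration by parts in (4) gives

$$
\Big|\sum_{s_i\le1}f(s_i)-r\int_0^1f\Big|\le Cr^{3/5}\big(\sup|f|+\operatorname{Var}f\big). \tag{9}
$$

For $r^{-3/8}\le h\le1$, let $\bar Z$ and $\bar s$ be the mean fix and mean age over $s_i\in[0,h/2]$. Define $\bar Z'$ and $\bar s'$ likewise over $(h/2,h]$. Set

$$
\hat v_h=\frac{\bar Z-\bar Z'}{\bar s'-\bar s}=v_h+\zeta_h,\qquad\hat x_h=\bar Z+\bar s\,\hat v_h=x_h+\eta_h,
$$

where $v_h$ and $x_h$ are the noise-free parts. By (9), each half-window holds $(1+o(1))rh/2$ fixes, $\bar s\sim h/4$ and $\bar s'\sim3h/4$. This gives three facts.

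- The noises $\zeta_h$ and $\eta_h$ are centered Gaussian, with variances at most $CN/h^3$ and $CN/h$.
- The vector $v_h$ is a weighted average of $V(t-s)$ over $s\in[0,h]$. The weights are nonnegative, and their total on $(h/2,h]$ is $1/2+o(1)$.
- We have $|x_h-X|\le Ch$. If $h\le U$, then $(x_h,v_h)=(X,V)$.

**Lemma 1.** *For schedules regular at $t$, $\alpha_t\le C\tau^3$ and $\gamma_t\le(c_2+o(1))\tau$.*

*Proof.* We construct estimators with these errors.

*Step 1: window selection.* Let $\mathcal H=\{2^j\tau:j\geq0\}\cap(0,1]$ and $b_h=C_1\sqrt{NL/h}$. Let $\Omega$ be the event that $|\eta_h|\le b_h$ and $|\zeta_h|\le b_h/h$ for all $h\in\mathcal H$. For large $C_1$, we have $\mathbb P(\Omega^c)\le N^{10}$. The errors below have bounded fourth moments, so $\Omega^c$ contributes only $O(N^5)$.

Let $\hat h$ be the largest $h\in\mathcal H$ such that

$$
|\hat x_{h''}-\hat x_{h'}|\le2b_{h'},\qquad|\hat v_{h''}-\hat v_{h'}|\le2b_{h'}/h'
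$$

for all $h'\le h''\le h$ in $\mathcal H$. Put $V^\circ=\hat v_{\hat h}$ and $X^\circ=\hat x_{\max(\hat h/2,\tau)}$.

Let $h_*$ be the largest element of $\mathcal H$ not exceeding $\max(U,\tau)$. On $\Omega$ we have $\hat h\ge h_*$. Comparing with the windows $h_*$ and $\max(h_*/2,\tau)$ gives

$$
|V^\circ-V|^2\le C\min\{1,(\tau/U)^3\},\qquad|X^\circ-X|^2\le C\tau^2\min\{1,\tau/U\}. \tag{10}
$$

*Step 2: position.* Condition on $U=u\ge\tau$ and work on $\Omega$. If $\hat h\le2u$, then $|X^\circ-X|^2\le\sum_{h\in\mathcal H,\,h\ge h_*/2}|\eta_h|^2$. This sum has mean at most $CN/u$.

If $\hat h>2u$, then $u<1/2$ and $\hat h\ge4h_*$. Hence $|V-v_{4h_*}|\le C(\tau/u)^{3/2}$. Since $u<2h_*$, we can write $V-v_{4h_*}=\kappa V-z$, where $\kappa\ge1/3$ is deterministic and $z$ depends only on the path before $t-u$. By (2), this case has probability at most $C(\tau/u)^{3m/2}$. Together with (10),

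$$
\alpha_t\le C\tau^3+CN+C\int_\tau^1\Big[\frac Nu+\frac{\tau^3}{u}\Big(\frac\tau u\Big)^{3m/2}\Big]du\le C\tau^3 .
$$

*Step 3: a test for a recent turn.* Let $\bar h=\tau L^{1/4}$, and consider vectors indexed by the fixes with $s_i\le\bar h$. Put $\phi_u(i)=(u-s_i)_+$. Let $\psi_u$ be the normalized component of $\phi_u$ orthogonal to the vectors $(1)$ and $(s_i)$, or zero if that component vanishes. Raise an alarm if

$$
\Big|\sum_i\psi_u(i)Z_i\Big|^2>\sigma^2\big(2L/3+\sqrt L\big)\quad\text{for some }u\in(\tau/L)\mathbb N\cap(0,\bar h).
$$

If $U>\bar h$, each nonzero statistic has law $\sigma^2\chi_d^2$. The alarm probability is then at most $L^Ce^{-L/3-\sqrt L/2}=o(\tau)$.

Let $h_0=\tau L^{-1/6}$, so that $\mathbb E|\zeta_{h_0}|^2\le CL^{-1/2}$. Define $V^*$ by taking $\hat v_{h_0}$ if there is an alarm and $V^\circ$ otherwise, and then projecting onto the convex hull of $\operatorname{supp}\nu$. The projection makes the error bounded and does not increase it.

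Condition on $V$, $V^-$ and $U=x\tau$, with $x>0$ constant. With probability tending to one there is no other waypoint in $[t-\bar h,t]$, and we work on this event. Eventually $h_0<U$, so $\hat v_{h_0}\to V$ in probability.

We also have $|V^\circ-V|\le W+o(1)$ in probability. To see this, let $h_1$ be the largest element of $\mathcal H$ not exceeding $\bar h$. For $h\le h_1$, the vector $v_h$ lies between $V^-$ and $V$. The noise is uniformly small, since $\sum_{h\in\mathcal H}\mathbb E|\zeta_h|^2\le C/L$. If $\hat h>h_1$, then $|V^\circ-\hat v_{h_1}|\le2b_{h_1}/h_1\to0$.

Now suppose $W^2x^3>1$, and take a grid point $u$ within $\tau/L$ of $U$. By (9), $\|\phi_U\|^2\sim rU^3/3$. The projection of $\phi_U$ onto the span of $(1)$ and $(s_i)$ has squared norm $O(rU^4/\bar h)$, and $\|\phi_u-\phi_U\|^2=O(r\tau^3/L^2)$. Both are $o(r\tau^3)$.

In the window, $X(t-s)$ is an affine function of $s$ plus $\Delta(U-s)_+$. So the mean of $\sum_i\psi_u(i)Z_i$ has squared norm $(1+o(1))\sigma^2W^2x^3\cdot2L/3$. The alarm is therefore raised with probability tending to one.

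It follows that the conditional mean of $|V^*-V|^2$ has limit superior at most $W^2\mathbf 1\{W^2x^3\le1\}$. By the reverse Fatou lemma, for each constant $K\ge1$,

$$
\mathbb E\big[|V^*-V|^2;\,U\le K\tau\big]\le\big(\mathbb EW^{4/3}+o(1)\big)\tau .
$$

By (10) and the false alarm bound, the event $U>K\tau$ contributes at most

$$
C\tau/K^2+C\tau^3+C\bar hL^{-1/2}+o(\tau)=C\tau/K^2+o(\tau).
$$

Letting $K\to\infty$ completes the proof. ∎

The next lemma does not need regularity. It uses the divergence produced by the last turn,

$$
D=\frac{W^2}{2\sigma^2}\sum_i(U-s_i)_+^2 .
$$

**Lemma 2.** *Let $K<\infty$ and $0<\kappa<1/3$ be constants, and let $B=\{U\le K\tau,\ D\le\kappa L\}$. The following hold uniformly over schedules and $t\geq1$.*

*(i) If $\alpha_t\le C\tau^3$, then $\mathbb P(B,\ |\tilde X-U\Delta|>\tau/L)=o(\tau)$.*

*(ii) If $\gamma_t\le C\tau$, then $\mathbb P(B,\ |\tilde V-\Delta|>1/L)=o(\tau)$.*

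*Proof.* Condition on $U=u\le K\tau$, and call the conditional law $P$. Let $X^0$ be the path that ignores the last waypoint and continues with velocity $V^-$. Let $Q$ be the law with the same trajectory distribution as $P$, but with the fixes generated from $X^0$.

Regard $\mathbb E[X\mid\mathcal F_t]$ as a fixed function $\hat x(Z)$ of the data. Since $X^0(t)=X-u\Delta$, the deviation event in (i) is $F=\{|\hat x(Z)-X^0(t)|>\tau/L\}$. On $[0,t]$, the path $X^0$ has the law of the original path conditioned on $U>u$. Markov's inequality gives

$$
Q(F)\le e^u\alpha_tL^2/\tau^2\le C\tau L^2 .
$$

Under $P$ and given the trajectory, $\log(dP/dQ)$ is Gaussian with mean $D$ and variance $2D$. For $\kappa<\kappa'<1/3$,

$$
P(B\cap F)\le P\Big(B,\ \log\frac{dP}{dQ}>\kappa'L\Big)+e^{\kappa'L}Q(F)\le\frac CL+CL^{7/3}e^{(\kappa'-1/3)L}=o(1).
$$

Integrating over $u\le K\tau$ proves (i). For (ii), let $F$ be the event that the conditional mean of $V$ differs from $V^-$ by more than $1/L$. Then $Q(F)\le e^u\gamma_tL^2\le C\tau L^2$, and the rest is identical. ∎

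**Proof of Theorem 1.** For $\epsilon\in(0,1)$, let $B_\epsilon=\{W\ge\epsilon,\ W^2U^3\le(1-\epsilon)\tau^3\}$. By (9), $D\le(1-\epsilon)L/3+o(1)$ on $B_\epsilon$. By Lemmas 1 and 2, there is an event $B'\subset B_\epsilon$ with $\mathbb P(B_\epsilon\setminus B')=o(\tau)$ on which $|\tilde X-U\Delta|\le\tau/L$ and $|\tilde V-\Delta|\le1/L$. Integrating over $U$ gives

$$
\mathbb E[|\tilde V|^2;B']=\tau\Big((1-\epsilon)^{1/3}\,\mathbb E[W^{4/3};W\ge\epsilon]+o(1)\Big),
$$

$$
2\,\mathbb E[\tilde X\cdot\tilde V;B']=\tau^2\Big((1-\epsilon)^{2/3}\,\mathbb E[W^{2/3};W\ge\epsilon]+o(1)\Big).
$$

The first identity and Lemma 1 give $\gamma_t\sim c_2\tau$. They also give $\mathbb E[|\tilde V|^2;B'^c]\le(\omega_\epsilon+o(1))\tau$, where $\omega_\epsilon\to0$ as $\epsilon\to0$. By Cauchy–Schwarz and $\alpha_t\le C\tau^3$,

$$
\big|\mathbb E[\tilde X\cdot\tilde V;B'^c]\big|\le C\tau^2\sqrt{\omega_\epsilon+o(1)} .
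$$

Letting $r\to\infty$ and then $\epsilon\to0$ gives $2\beta_t\sim c_1\tau^2$. ∎

## Appendix-B

We use the following result of Guo, Shamai and Verdú [15, Theorem 2]. Let $S$ be a square-integrable random vector and $\xi$ an independent standard Gaussian vector. The derivative of $I(S;\sqrt s\,S+\xi)$ in $s$ is half the minimum mean squared error of $S$. That error is nonincreasing in $s$. Hence the information is concave in $s$, and $2I/s$ lies between the errors after and before the observation.

Let $\mathcal S$ denote the schedule. Put $I_n=I(X(\cdot);Z_1,\dots,Z_n\mid\mathcal S)$ and $\bar\alpha_n=n^{-1}\sum_{i\le n}\mathbb E\alpha_{t_i}$. With $t_0=0$, the chain rule gives

$$
\sum_{i\le n}\mathbb E\alpha_{t_i}\le2\sigma^2I_n\le\sum_{i\le n}\mathbb E\,e_{t_{i-1}}(t_i-t_{i-1}).
$$

Since $\mathbb E|X(t+a)-X(t)|^2\le a^2$, we have

$$
\big|\sqrt{e_t(a)}-\sqrt{\alpha_t}\,\big|\le a. \tag{11}
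$$

Minkowski's inequality now gives

$$
\sqrt{\bar\alpha_n}\le\sqrt{2\sigma^2I_n/n}\le\sqrt{\bar\alpha_n}+C/r. \tag{12}
$$

**Lemma 3.** *As $n\to\infty$, the upper and lower limits of $rI_n/n$ both equal $(m+1)L/2+O(1)$.*

*Proof.* Put $q=\sqrt N$, so that $\log(1/q)=L/2$.

*Upper bound.* By (2), the support of $\nu$ has a $q$-net of at most $Cq^{-m}$ points. Describe $V_0$ by its nearest net point. Then describe each block $[j,j+1]$ by:

1. its number $k$ of waypoints;
2. their times, rounded to multiples of $q$;
3. the new velocities, rounded to the net;
4. the position $X(j+1)$, rounded to $q\mathbb Z^d$.

The first three items and the earlier descriptions determine the path on the block to within $Cq(1+k)$. Given these, the fourth item has at most $C(1+k)^d$ possible values. Since $k$ is Poisson with mean one, the conditional entropy per block is at most $(m+1)L/2+C$.

Given the descriptions up to time $\lceil t_n\rceil$, each $X(t_i)$ is known with mean squared error at most $Cq^2$. So the fixes carry at most $Cnq^2/\sigma^2=Cn/r$ further information. Therefore

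$$
I_n\le(\mathbb Et_n+2)\big((m+1)L/2+C\big)+Cn/r .
$$

*Lower bound.* Let $Y_k=T_k-T_{k-1}$, $\Theta_k=(Y_k,V_k)$ and $\mathcal P_k=(V_0,\Theta_1,\dots,\Theta_{k-1})$. Write $[\theta]=\lfloor\theta/q\rfloor\in\mathbb Z^{d+1}$. By (2), each value of $[\Theta_k]$ has probability at most $Cq^{m+1}$. Since $\Theta_k$ is independent of $(\mathcal P_k,\mathcal S)$, the chain rule gives

$$
I_n\ge\sum_{1\le k\le n/r}\Big(\frac{m+1}2L-C-H\big([\Theta_k]\mid Z_1,\dots,Z_n,\mathcal P_k,\mathcal S\big)\Big). \tag{13}
$$

We show that the conditional entropies are bounded on average. For a $\mathbb Z^\ell$-valued variable $R$, comparison with the distribution proportional to $(1+|z|)^{-\ell-1}$ gives

$$
H(R)\le C_\ell+(\ell+1)\,\mathbb E\log(1+|R|). \tag{14}
$$

Put $\Delta_k=V_k-V_{k-1}$, and reveal the two integers

$$
K=\big\lceil\max\{1,\ Y_k,\ 2/Y_{k+1},\ 1/|\Delta_k|\}\big\rceil,\qquad j=\lceil KY_k\rceil+1 .
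$$

By (2), $\mathbb E\log K\le C$. Since $j\le K^2+1$, (14) gives $H(K,j)\le C$. The time $t'=T_{k-1}+j/K$ is now known, and $u=t'-T_k$ lies in $[1/K,2/K)$. Thus the window $[t'-1/K,t']$ lies within hop $k$.

Call the outcome exceptional if $K>r^{1/3}$, or $t'\notin[1,t_n]$, or the schedule is not regular at $t'$. In that case set $\hat\Theta_k=0$. Otherwise form the window estimates $\hat x,\hat v$ of Appendix-A at time $t'$ with $h=1/K$. Their error $\mathcal E=|\hat x-X(t')|+2|\hat v-V_k|$ has mean at most $CqK^{3/2}$, given the trajectory and the schedule.

The point $x^0=X(T_{k-1})+(t'-T_{k-1})V_{k-1}$ is known, and $X(t')-x^0=u\Delta_k$. Choose $\hat u\in[0,2]$ to minimize $|\hat x-x^0-\hat u(\hat v-V_{k-1})|$. The minimum is at most $\mathcal E$, so $|u-\hat u|\,|\Delta_k|\le2\mathcal E$. Hence $\hat\Theta_k=(j/K-\hat u,\hat v)$ has conditional mean error at most $CqK^{5/2}$. By Jensen's inequality,

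$$
\mathbb E\log\big(1+|\Theta_k-\hat\Theta_k|/q\big)\le C+C\,\mathbb E\log K+L\,\mathbb P(\text{exceptional}).
$$

Markov's inequality gives $L\,\mathbb P(K>r^{1/3})\le C$. Irregularity has probability $O(r^{-10})$, because $t'$ is independent of $\mathcal S$. By the law of large numbers, the average of $\mathbb P(t'\notin[1,t_n])$ over $k\le n/r$ tends to zero as $n\to\infty$.

The conditional entropy in (13) is at most $H(K,j)+H([\Theta_k]-[\hat\Theta_k])$. By (14), its average is at most $C$ in the limit. ∎

**Proof of Theorem 2.** By Lemma 3 and (12), the upper and lower limits of $\bar\alpha_n$ equal $(m+1)NL+O(N)+O(\sqrt{NL}/r)$. This is the first claim.

At any fix time, $\alpha_{t_i}\le d\sigma^2$ and $\gamma_{t_i}\le1$, so $\beta_{t_i}$ is bounded as well. Irregular schedules therefore change $\mathbb E\beta_{t_i}$ and $\mathbb E\gamma_{t_i}$ by only $O(r^{-10})$ for $i\geq2r$. The second claim follows from (8) and Appendix-A. ∎

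**Proof of Proposition 1.** (i) In the planar model, $M(s)=V(s)-V_0+\int_0^sV$ is a martingale with covariance $sI_2$, uncorrelated with $V_0$. Moreover,

$$
X(s)=G(s)V_0+\int_0^sG(s-u)\,dM(u).
$$

Let $h=N^{1/4}$ and $f(s)=(s-t+h)_+^2$. With the superscript $(1)$ denoting the first coordinate, define the centered variable

$$
\Xi=\int_0^t(f''+f')\,dM^{(1)}-\frac1\sigma\sum_{t_i\le t}f(t_i)\,\xi_i^{(1)} .
$$

Integration by parts gives $\int_0^sG(s-u)(f''+f')(u)\,du=f(s)$. Hence $\mathbb E[Z_i\Xi]=0$ for every $t_i\le t$, while $\mathbb E[X^{(1)}(t)\Xi]=h^2$. By regularity, $\mathbb E\Xi^2\le Ch+Ch^5/N\le Ch$. By Cauchy–Schwarz, every affine estimator has error at least $h^4/(Ch)=cN^{3/4}$.

(ii) Repeat the proof of the first claim of Theorem 2, conditioning on all the side information. Its future part does not affect the current estimate. In the upper bound of Lemma 3, the waypoint times need no description, so the entropy per block is at most $L/2+C$.

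For the lower bound, the headings are conditionally independent and uniform on arcs of length $2\epsilon$. Each value of $[\Theta_k]$ thus has conditional probability at most $Cq$. The extra conditioning can only reduce the entropy subtracted in (13). So $m+1=2$ is replaced by $1$ in both bounds. ∎

## Appendix-C

**Proof of Theorem 3.** Let $J^0$ be the time-averaged error when the fixes of a renewal schedule of rate $r$ arrive without delay. On $[t_i,t_{i+1})$, the root error is within $g_i$ of $\sqrt{\alpha_{t_i}}$, by (11). The gap $g_i$ is independent of $(t_i,\alpha_{t_i})$, and $\alpha_{t_i}\le2\sigma^2$. Summing over gaps and using the law of large numbers for the number of fixes,

$$
J^0=\mathrm{PEB}(0)+O(\sqrt{NL}/r)\sim2\sigma^2(\log r)/r. \tag{15}
$$

Applying (15) to all generated fixes proves (i).

In (ii), the delivered fixes form a renewal schedule of rate $p\mu$. In (iii), they form one of rate $p\mu/(1+p)$. Indeed, with dropping, a gap is a service time plus an exponential wait for the next arrival. With preemption, a packet is delivered exactly when its service time is shorter than the next interarrival time. These pairs of times are i.i.d., and the delivery probability is $1/(1+p)$.

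It remains to show $J\sim J^0$ for these schedules. Clearly $J\ge J^0$. Let $b=\mu^{-2/3}$. Deliveries are in order, so if $A(t)\le b$, the root error is at most $\sqrt{\alpha_{t-b}}+b$, by (11). Otherwise, holding the last fix gives root error at most $\sqrt2\sigma+A(t)$.

In time units of $1/\mu$, each queue is stable, has light-tailed inputs and does not depend on $\mu$. Hence $\mu A(t)$ has exponential tails, uniformly in $t$ and $\mu$, and the second case is negligible. Since $b^2=o(J^0)$, we obtain $J\sim J^0$.

Letting the constant $p$ approach one gives $\inf_pJ(p)\sim J_\mu$ in (ii). If $p\le p_0<1$, coupling the polling decisions gives $J(p)\ge(1-o(1))J_\mu/p_0$. This forces $p_\mu\to1$. ∎

Theorem 4 needs a finer comparison of nearby rates. Write $P_r$ for $\mathrm{PEB}(0)$ under the periodic schedule of rate $r$.

**Lemma 4.** *Let $r=\rho\mu$ and $\delta=1-\rho\in(0,1/2]$. Then*

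$$
P_r=P_\mu/\rho+O\big(\delta/\mu+\sqrt L\,\mu^{-3/2}\big).
$$

*Proof.* For a random vector $f$, let $\mathcal I(f)=I(f;f+\xi)$, with $\xi$ standard Gaussian. Split $\xi$ into independent parts of variances $1-\theta$ and $\theta$, and add them to $f$ and $g$ separately. Data processing, subadditivity over parallel channels and concavity in the signal-to-noise ratio give

$$
\mathcal I(f+g)\le\frac{\mathcal I(f)}{1-\theta}+\frac{\mathbb E\|g\|^2}{2\theta}.
$$

Optimizing over $\theta$ and using symmetry gives a continuity bound of the kind studied in [21]:

$$
\big|\sqrt{2\mathcal I(f+g)}-\sqrt{2\mathcal I(f)}\,\big|\le\sqrt{\mathbb E\|g\|^2}. \tag{16}
$$

Apply (16) to the step functions $N^{-1/2}X(\lceil rs\rceil/r)$ and $N^{-1/2}X(\lceil\mu s\rceil/\mu)$, where $N=\sigma^2/r$. They lie in a finite-dimensional subspace of $L^2([0,T];\mathbb R^2)$, and their squared distance is at most $CT/\mu$. Apart from one final partial step, observing them in unit white noise is equivalent to observing, respectively, fixes of rate $r$ and variance $\sigma^2$, and fixes of rate $\mu$ and variance $\sigma^2/\rho$.

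Let $\iota(r,s)$ be the upper limit of the information per unit time at rate $r$ and variance $s$. By Lemma 3 and (16),

$$
|\iota(r,\sigma^2)-\iota(\mu,\sigma^2/\rho)|\le C\sqrt{L/\mu}.
$$

By concavity, at each horizon, the information lost by raising the variance from $\sigma^2$ to $\sigma^2/\rho$ is at most $2\delta$ times that lost by doubling it. By the two-sided bound of Lemma 3, doubling loses $O(1)$ per unit time. Hence

$$
|\iota(r,\sigma^2)-\iota(\mu,\sigma^2)|\le C\delta+C\sqrt{L/\mu}.
$$

Finally, (12) gives $P_r=2\sigma^2\iota(r,\sigma^2)/r+O(\sqrt L\,r^{-3/2})$, and likewise for $\mu$. ∎

**Proof of Theorem 4.** The stationary AoI $A$ of the D/M/1 queue is the sum of two independent variables [2, Eqs. (25), (33), (34)]. One is uniform on $(0,1/r)$. The other is exponential with rate $\mu(1-z)$, where $z\in(0,1)$ solves $z=e^{-(1-z)/\rho}$. In particular, $A$ is stochastically larger than this exponential variable, and $1-z\sim2\delta$ as $\delta\to0$.

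The numbers $\alpha_{t_i}$ are deterministic and bounded. The mean time for which fix $i$ is the newest delivered one tends to $1/r$ as $i\to\infty$. So Theorem 1 gives, uniformly for $\rho\in[1/2,1)$,

$$
J(\rho)=P_r+(1+o(1))\,\mathbb E\Phi(A). \tag{17}
$$

For constant $\rho$, this is asymptotic to $J_\mu/\rho$. If $\rho<1/2$, refine the sampling grid by an integer factor to a rate in $[\mu/4,\mu/2]$. Then (15) gives $J(\rho)\ge(2-o(1))J_\mu$. Thus all near-minimizers have $\delta\to0$.

For such $\delta$, we have $\tau\sim\tau_\mu$ and $P_\mu\sim\tau_\mu^3$. Lemma 4 and (17) give

$$
J(\rho)-P_\mu=(1+o(1))\big(\tau_\mu^3\delta+\mathbb E\Phi(A)\big)+O(\sqrt L\,\mu^{-3/2}).
$$

Put $\delta_0=\sqrt{c_1/(2\mu\tau_\mu)}$. Then $\tau_\mu^3\delta_0\asymp\mu^{-4/3}L^{5/6}$, which dominates the last term.

Fix a small $\epsilon>0$. If $\delta\ge\epsilon\delta_0$, then $\mathbb EA\sim1/(2\mu\delta)=o(\tau_\mu)$, and $\mathbb EA^k=O((\mathbb EA)^k)$ for $k=2,3$. The first term of (5) therefore dominates, and

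$$
J(\rho)-P_\mu=(1+o(1))\,\tau_\mu^3\delta_0\Big(\frac\delta{\delta_0}+\frac{\delta_0}\delta\Big).
$$

If $\delta<\epsilon\delta_0$, the exponential part of $A$ is stochastically larger than at $\delta=\epsilon\delta_0$. Since $\Phi$ is increasing, $J(\rho)-P_\mu\ge(1-o(1))\tau_\mu^3\delta_0/\epsilon$.

The infimum is therefore $P_\mu+(2+o(1))\tau_\mu^3\delta_0$, and every near-minimizer has $\delta\sim\delta_0$. ∎

## Appendix-D

We prove Theorem 5. The upper bound for blind schedules is (15).

**Blind lower bound.** By Markov's inequality, the interval $[t-\tau/4,t]$ holds at most $r\tau/2$ fixes for at least half of all times $t$, in the long run and on average over the schedule. Fix such a time and schedule.

The event $\{\tau/8\le U\le\tau/4,\ W\ge1\}$ has probability at least $c\tau$. Since $W\le2$, on this event $D\le r\tau^3/(16\sigma^2)=L/8$. Either $\alpha_t>\tau^3$, or Lemma 2(i) shows that $|\tilde X|\ge\tau/9$ with probability at least $c\tau$. In both cases $\alpha_t\ge c\tau^3$. Hence $J\ge cNL$.

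**Adaptive lower bound.** With probability $1/(2e)$, the block $[n,n+1]$ contains exactly one waypoint, and that waypoint lies in its first half. Condition on this event, on the waypoint time and on the earlier trajectory. Let $P_\theta$ be the law of the data up to time $n+1$ when the new heading is $\theta$. Let $R_n$ be the number of fixes in $(n,n+1]$, and put $q=\sqrt N$. The chain rule for divergence gives

$$
\mathrm{KL}(P_\theta\|P_{\theta+q})\le\frac{q^2}{2\sigma^2}\,\mathbb E_\theta R_n=\frac{\mathbb E_\theta R_n}{2r}.
$$

Throughout $[n+3/4,n+1]$, the two positions differ by at least $q/5$. The Bretagnolle–Huber inequality [22, Ch. 2] states that $P(F)+Q(F^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ for every event $F$. So at each such time, the two mean squared errors sum to at least $cN\exp(-\mathbb E_\theta R_n/(2r))$.

Average over the uniform heading $\theta$, the conditioning variables and $n$. Jensen's inequality and the rate constraint give $J\ge cN$.

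**Adaptive upper bound.** We construct a policy with error $O(N)$ and rate $O(r)$. Running it with $r/C$ in place of $r$ then proves the claim. Let $h=N^{1/3}$. The policy runs in epochs, each of which ends at the first alarm or after one time unit. Times below are measured from the start of the epoch.

*Anchors and estimate.* At each time $u_k=2^kh<1$, $k\geq0$, average $\lceil ru_k^{1/4}\rceil$ fixes, and call the result an anchor. At time $0$, take an anchor of the same size as at $u_0$. The anchors use $O(r)$ fixes in total.

On $[0,u_1)$, the estimate is the initial anchor. On $[u_k,u_{k+1})$ with $k\ge1$, it is the linear extrapolation of the anchors at $u_{k-1}$ and $u_k$. Let $hy(s)$ be the estimation error, defined on all of $[0,1)$ as though no alarm occurred.

Each anchor has noise of standard deviation at most $h^{11/8}$ per coordinate. Let $\Omega$ be the event that all anchor noises have norm at most $h^{4/3}/20$. Its complement has probability smaller than any power of $N$.

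*Probes.* For each $j\ge0$ with $y_j=2^{-j}\ge h^{1/3}$, run probes of level $j$ at independent Poisson times of rate $8^{-j}/h$, starting at $u_1$. A probe takes up to $\lceil L\rceil$ batches at one instant, each of $n_j=\lceil16\sigma^2/(hy_j)^2\rceil$ fixes. It stops silently as soon as the average of all its fixes is within $hy_j$ of the estimate. If this never happens, it raises an alarm.

After $i$ batches, the averaged noise exceeds $hy_j/2$ with probability at most $e^{-2i}$. This has two consequences.

- If $|y|\le y_j/2$, the probe uses $O(1)$ batches on average and raises an alarm with probability at most $N^2$.
- If $|y|\ge2y_j$, it raises an alarm with probability at least $1/2$.

Hence the alarm rate is at least $(c/h)\min(|y|,1)^3$ whenever $|y|\ge4h^{1/3}$. Let $\mathcal T$ be the epoch length. An epoch contains at most one alarm, so, given the trajectory and the anchors,

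$$
\mathbb E\int_{u_1}^{\mathcal T}\min(|y|,1)^3\,\mathbf 1\{|y|\ge4h^{1/3}\}\,ds\le Ch. \tag{18}
$$

Also, $\sum_j8^{-j}n_j/h\le Cr$. So probes use fixes at mean rate at most $Cr$ while $|y|\le h^{1/3}/2$, and at mean rate at most $CLr$ always. The error is at most $C$ plus five times the largest anchor noise. Thus $\Omega^c$ contributes negligibly to both cost and error, and we work on $\Omega$ from now on.

*Clean times.* Call $s\in[u_k,u_{k+1})$, $k\ge1$, clean if there is no waypoint in $[u_{k-1},s]$. At a clean time the error consists only of anchor noise, so $|y|\le h^{1/3}/4$. Its mean square is at most $CNs^{-1/4}$. Clean times therefore contribute $O(N)$ integrated squared error and $O(r)$ fixes in expectation. The initial interval $[0,u_1)$ contributes error $O(h^3)=O(N)$.

*Other times.* Cut the remaining times into pieces at waypoints and anchors. Assign each piece to the last waypoint at or before its start. A waypoint at time $T\in(u_{k-1},u_k]$ is assigned at most two pieces, one starting at $T$ and one starting at $u_k$.

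On a piece, $hy$ moves linearly with speed $w=|\kappa V-z|$. Here $V$ is the velocity chosen at the assigned waypoint, and $z$ is independent of $V$ given the waypoint times. For the first piece $\kappa=1$, and for the second $\kappa=(T-u_{k-1})/(u_k-u_{k-1})$.

Before restricting to $\Omega$, the uniform heading gives $\mathbb P(w\le\epsilon\mid\text{waypoint times})\le C\epsilon/\kappa$. Put $\bar w=\min(w,1)$. Integrating $\kappa^{-3/4}$ over the Poisson waypoint times gives

$$
\mathbb E\sum_{\text{pieces}}\bar w^{-3/4}\le C. \tag{19}
$$

For a given piece, put $b=\max(\bar w^{1/4},4h^{1/3})\le1$. The time it spends with $|y|\le b$ is at most $\min(2bh/w,1)\le Ch/b^3$. Apply (18) to the rest of the piece. Given the trajectory and the anchors, the expected time spent in the piece before $\mathcal T$ is then at most $Ch/b^3$. The expected integral of $\min(|y|,1)^2$ over that time is at most $Ch/b$.

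Both bounds are at most $Ch\bar w^{-3/4}$. By (19), all pieces together use $O(Lrh)=o(r)$ fixes in expectation. They contribute $O(h^3)=O(N)$ to the expected integral of $h^2\min(|y|,1)^2$.

*Large errors.* Let $\ell$ be the total time in $[u_1,\mathcal T]$ with $|y|\ge1$. The alarm rate there is at least $c/h$, so $\ell/h$ has an exponential tail. At each anchor $u_k$ with $k\ge1$ we have $|y|\le1$, and between anchors $y$ has speed at most $C/h$. Hence $|y|\le1+C\ell/h$ on $[u_1,\mathcal T]$. These times contribute at most

$$
h^2\,\mathbb E\big[\ell(1+C\ell/h)^2\big]=O(N).
$$

An epoch therefore has expected integrated squared error $O(N)$ and uses $O(r)$ fixes in expectation. With probability at least $e^{-1}-o(1)$, it contains no waypoint and no alarm, so $\mathbb E\mathcal T\ge c$. By the strong Markov property and rotational symmetry, the triples of length, error and cost are i.i.d. across epochs. The renewal reward theorem gives error $O(N)$ at rate $O(r)$. ∎
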